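\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\algo}[2]{\begin{center}\fbox{\begin{minipage}{0.88\linewidth}
\centerline{\textbf{\texttt{#1}}}\smallskip #2\end{minipage}}\end{center}}

\title{Dual-Free SDCA and Its Acceleration, without Estimate Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shalev-Shwartz proved that dual-free SDCA converges linearly on a strongly convex average of smooth, possibly non-convex functions, and that it can be accelerated. We give a short, self-contained proof of these results for the same algorithms and parameters. Acceleration is analyzed through a single number, the value of the current subproblem at a point between the iterate and the optimum.
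\end{abstract}

\section{Introduction}

Our subject is the finite-sum problem
\[
\min_{w\in\reals^d} F(w),\qquad F(w)=\frac1n\sum_{i=1}^n f_i(w),
\]
in which $F$ is $\lambda$-strongly convex and the components are smooth, with average smoothness $\bar L$. \citet{SS16} analyzed a dual-free version of Stochastic Dual Coordinate Ascent (SDCA, \citealp{SZ13}) for this problem. With convex components it needs $\tilde O(n+\bar L/\lambda)$ steps, whether or not there is an explicit regularizer (Theorems 1 and 2). With non-convex components it needs $\tilde O(n+\bar L^2/\lambda^2)$ steps (Theorem 3). That paper culminates in the accelerated bound
\[
\tilde O\Bigl(n+n^{3/4}\sqrt{\bar L/\lambda}\Bigr)
\]
for non-convex components (Theorem 4). Here $\tilde O$ suppresses logarithmic factors. We reprove all four theorems, keeping their numbering.

The main simplification concerns Theorem 4. Besides Theorem 3, the original route needs three ingredients. The first is the Catalyst theorem of \citet{LMH15}, which is proved with approximate estimate sequences. The second, left implicit, is a bound on the initial error of every inner run. The third is a high-probability version of Theorem 3. We replace all three by a recursion for one number. If $G_t$ is the subproblem of round $t$, that number is
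\[
D_t=G_t\bigl((1-\theta)w^{(t-1)}+\theta w^*\bigr)-F(w^*),
\]
where $w^*$ minimizes $F$ and $\theta$ is the accelerated rate. With exact inner solutions, convexity gives $D_{t+1}\le(1-\theta)D_t$. Because $D_t$ is a value of the subproblem itself, it also bounds the initial error of the inner run. A fixed number of SDCA steps therefore makes the expected inner error a small fraction of $D_t$, and the contraction survives. No auxiliary iterates or sums of past errors appear.

Theorems 1--3 come from one inequality, valid for every sampled index, followed by a brief check for each theorem.

\paragraph{Related work:}
The algorithms and the potential $C_t$ below are taken from \citet{SS16}. Theorems 1--3 at $t=1$ say that one step contracts this potential, so every proof has to establish that fact. Ours rests on the same cancellation as those of \citet{SS15,SS16} and \citet{CR15}. These papers evolve two potentials separately and treat the convex and non-convex cases by separate arguments, the former through function values. Here the cancellation is a single completed square, and all cases reduce to one condition on gradients.

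The acceleration scheme goes back to \citet{Gu92} and was developed for finite sums by \citet{SZ16}, \citet{FGKS15} and \citet{LMH15,LMH18}. The analysis closest to ours is that of \citet{KM19}, who also work in expectation with a fixed inner budget and use the same comparison point. They bound the accumulated absolute errors (their Proposition 4), separately bound the warm start through three past iterates (their Proposition 5), and then combine the two. Taking $D_t$ as the potential makes both steps unnecessary.

Several of our ingredients are classical. Comparing with a convex combination of the iterate and the optimum is standard for accelerated methods \citep{Ne04,Ts08,CP16}. The bracket in \eqref{eq:mom} below is the usual Lyapunov function of such methods; see \citet{DST21} and \citet{BTB22} for potential-based analyses of inexact variants. Treating inexactness through square roots of errors follows \citet{SLB11}. Measuring the inner error relative to the distance from the proximal center is also well known; see \citet{CJJS22} and the comparisons there. Finally, Katyusha X \citep{AZ18} attains the $n^{3/4}$ rate with one logarithm fewer. It is a different algorithm, analyzed through random epoch lengths and linear coupling, and its bound involves the root mean square of the smoothness constants in place of their mean.

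\section{Dual-Free SDCA}

A function $f$ is $L$-smooth if $\nabla f$ is $L$-Lipschitz. This implies $f(u)\le f(w)+\ip{\nabla f(w)}{u-w}+\frac L2\|u-w\|^2$, with or without convexity. It is $\lambda$-strongly convex if $f-\frac\lambda2\|\cdot\|^2$ is convex, that is, if for all $\theta\in[0,1]$,
\[
f((1-\theta)w+\theta u)\le(1-\theta)f(w)+\theta f(u)-\tfrac\lambda2\theta(1-\theta)\|w-u\|^2 .
\]
If $p$ minimizes such an $f$, then $f(w)-f(p)\ge\frac\lambda2\|w-p\|^2$ and $\ip{\nabla f(w)}{w-p}\ge\lambda\|w-p\|^2$. We use no other facts from optimization without proof. Throughout, $\lambda,\bar L>0$.

\subsection{Regularized objectives}

Let $F(w)=\frac1n\sum_i\phi_i(w)+\frac\lambda2\|w\|^2$, where $\phi_i$ is $L_i$-smooth, and put $\bar L=\frac1n\sum_iL_i$.

\algo{Algorithm 1: Dual-Free SDCA}{
\textbf{Input:} step size $\eta>0$, initial vectors $\alpha_1,\dots,\alpha_n\in\reals^d$\\
\textbf{Initialize:} $w=\frac1{\lambda n}\sum_i\alpha_i$ and $q_i=(L_i+\bar L)/(2n\bar L)$\\
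\textbf{Repeat:}\\
\hspace*{1.5em}draw $i\sim q$ and let $v=(\nabla\phi_i(w)+\alpha_i)/(nq_i)$\\
\hspace*{1.5em}$\alpha_i\leftarrow\alpha_i-\eta\lambda n\,v$ \quad and \quad $w\leftarrow w-\eta v$}

The update preserves the relation $\lambda w=\frac1n\sum_i\alpha_i$. With $\alpha_i^*=-\nabla\phi_i(w^*)$, the pair $(w^*,\alpha^*)$ satisfies the same relation, since $\nabla F(w^*)=0$. Progress after $t$ steps is measured by
\[
C_t=\frac\lambda2\|w^{(t)}-w^*\|^2+\frac\eta{n^2}\sum_{i=1}^n\frac1{q_i}\|\alpha_i^{(t)}-\alpha_i^*\|^2 .
\]
The first three theorems share a conclusion: for every initialization and every $t\ge1$,
\begin{equation}\label{eq:rate}
\E[C_t]\le(1-\eta\lambda)^tC_0
\qquad\text{and}\qquad
\E[F(w^{(t)})-F(w^*)]\le\Bigl(1+\frac{\bar L}\lambda\Bigr)e^{-\eta\lambda t}\,C_0 .
\end{equation}
Thus $\tilde O(1/(\eta\lambda))$ steps bring the expected sub-optimality below $\epsilon$.

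\begin{theorem}\label{thm:1}
If every $\phi_i$ is convex and $\eta\le\min\{\frac1{4\bar L},\frac1{4\lambda n}\}$, then Algorithm 1 satisfies \eqref{eq:rate}. With the largest such $\eta$, the number of steps is $\tilde O(n+\bar L/\lambda)$.
\end{theorem}

\subsection{Objectives without a regularizer}

Now let $F=\frac1n\sum_if_i$, where $f_i$ is $L_i$-smooth and again $\bar L=\frac1n\sum_iL_i$. One extra concave component puts $F$ in regularized form.

\algo{Algorithm 2: Reduction to the Regularized Case}{
\textbf{For $i\le n$:} $\phi_i=\frac{n+1}nf_i$, with smoothness $\frac{n+1}nL_i$\\
\textbf{Add:} $\phi_{n+1}(w)=-\frac{\lambda(n+1)}2\|w\|^2$, with smoothness $\lambda(n+1)$\\
\textbf{Run:} Algorithm 1 on $F(w)=\frac1{n+1}\sum_{i=1}^{n+1}\phi_i(w)+\frac\lambda2\|w\|^2$}

\begin{theorem}\label{thm:2}
If $F$ is $\lambda$-strongly convex, every $f_i$ is convex, and $\eta\le\min\{\frac1{8(\bar L+\lambda)},\frac1{4\lambda(n+1)}\}$, then Algorithm 2 satisfies \eqref{eq:rate}, with $C_t$ formed from the $n+1$ components. With the largest such $\eta$, the number of steps is $\tilde O(n+\bar L/\lambda)$.
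\end{theorem}

\subsection{Non-convex components}

We return to the regularized form and allow arbitrary $L_i$-smooth functions $\phi_i$.

\begin{theorem}\label{thm:3}
If $F$ is $\lambda$-strongly convex and $\eta\le\min\{\frac\lambda{4\bar L^2},\frac1{4\lambda n}\}$, then Algorithm 1 satisfies \eqref{eq:rate}. With the largest such $\eta$, the number of steps is $\tilde O(n+\bar L^2/\lambda^2)$.
\end{theorem}

\subsection{Acceleration}

In the accelerated method, $t$ counts outer rounds, and each round is a run of Algorithm 1.

\algo{Algorithm 3: Acceleration}{
\textbf{Input:} $\kappa>0$, budgets $T$ and $m$, initial point $w^{(0)}$\\
\textbf{Initialize:} $y^{(0)}=w^{(0)}$, \ $\mu=\lambda+\kappa$, \ $\theta=\sqrt{\lambda/\mu}$\\
\textbf{For} $t=1,\dots,T$:\\
\hspace*{1.5em}$G_t(w)=F(w)+\frac\kappa2\|w-y^{(t-1)}\|^2$\\
\hspace*{1.5em}$w^{(t)}=$ the result of $m$ steps of Algorithm 1 on $G_t$\\
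\hspace*{1.5em}$y^{(t)}=w^{(t)}+\frac{1-\theta}{1+\theta}\,(w^{(t)}-w^{(t-1)})$}

\citet{SS16} leaves the setup of the inner run unspecified, so we fix it here. Up to an additive constant,
\[
G_t(w)=\frac1n\sum_i\psi_i(w)+\frac\mu2\|w\|^2,
\qquad\text{where }\psi_i(w)=\phi_i(w)-\kappa\ip{y^{(t-1)}}{w}\text{ is $L_i$-smooth}.
\]
We apply Algorithm 1 to this form, with $\mu$ in place of $\lambda$, step size $\eta=1/(4\mu n)$, and initial vectors $\alpha_i=-\nabla\psi_i(y^{(t-1)})$. A round then costs $m+n$ component gradients.

Given a positive $\epsilon_0\ge F(w^{(0)})-F(w^*)$, the error of round $t$ and the tolerance that the original algorithm sets for it are
\[
e_t=G_t(w^{(t)})-\min G_t
\qquad\text{and}\qquad
\epsilon_t=(1-0.9\,\theta)^t\epsilon_0 .
\]

\begin{theorem}\label{thm:4}
Let every $\phi_i$ be $L_i$-smooth and let $F$ be $\lambda$-strongly convex. Run Algorithm 3 with $\kappa=\bar L/\sqrt n$ and $m\ge4n\log(4n^3/\gamma^2)$, where $0<\gamma\le\theta/20$. Then, for every $t\ge1$,
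\begin{equation}\label{eq:acc}
\E[F(w^{(t)})-F(w^*)]\le3\epsilon_t
\qquad\text{and}\qquad
\E[e_t]\le2\gamma^2\epsilon_t .
\end{equation}
Consequently, for any $\epsilon>0$ and $\delta\in(0,1)$, there are $T=\tilde O\bigl(1+n^{-1/4}\sqrt{\bar L/\lambda}\bigr)$ and $m=\tilde O(n)$ such that, with probability at least $1-\delta$, every round meets its tolerance and $F(w^{(T)})-F(w^*)\le\epsilon$. The total cost is $\tilde O\bigl(n+n^{3/4}\sqrt{\bar L/\lambda}\bigr)$ component gradients.

If every $\phi_i$ is convex, one may take $\kappa=\bar L/n$ instead, and the cost becomes $\tilde O\bigl(n+\sqrt{n\bar L/\lambda}\bigr)$.
\end{theorem}

The original statement also assumes $(\bar L/\lambda)^2\ge3n$, which we do not need.

\section{Proofs}

\subsection{Proof of Theorems \ref{thm:1}, \ref{thm:2} and \ref{thm:3}}

Condition on the current state $(w,\alpha)$, and let $C$ and $C^+$ be the potential before and after one step. Put
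\[
x=w-w^*,\qquad g_i=\nabla\phi_i(w)-\nabla\phi_i(w^*),\qquad \Delta=\ip{x}{\nabla F(w)}\ge\lambda\|x\|^2 .
\]
For the sampled index $i$, let $a=(\alpha_i-\alpha_i^*)/(nq_i)$. Then
\[
C=\tfrac\lambda2\|x\|^2+\eta\,\E\|a\|^2,\qquad \E[v]=\nabla F(w),\qquad v-a=g_i/(nq_i).
\]
The step changes only the terms $\frac\lambda2\|x\|^2$ and $\eta q_i\|a\|^2$ of $C$. It replaces $x$ by $x-\eta v$ and $a$ by $a-\beta v$, where $\beta=\eta\lambda/q_i\le2n\eta\lambda\le\frac12$. Expanding the two squares and using $\frac12+\beta\le1$,
\begin{align*}
\frac{C^+-C}{\eta\lambda}
&=-\ip xv+\eta\bigl((\tfrac12+\beta)\|v\|^2-2\ip av\bigr)\\
&\le-\ip xv+\eta\|v-a\|^2-\eta\|a\|^2 .
\end{align*}
Now take expectations. We have $\frac12\Delta+\eta\,\E\|a\|^2\ge C$ and $nq_i\ge L_i/(2\bar L)$, so
\[
\frac{\E[C^+]-C}{\eta\lambda}\le-C-\frac\Delta2+2\eta\bar LS,
\qquad\text{where } S=\frac1n\sum_i\frac{\|g_i\|^2}{L_i}.
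\]
(A term with $L_i=0$ has $g_i=0$ and is read as zero.) Hence $\E[C^+]\le(1-\eta\lambda)C$ whenever $4\eta\bar LS\le\Delta$. We check this condition for each theorem, using the inequality $\|g_i\|^2\le L_i\ip{g_i}x$ for convex components (Lemma~\ref{lem:coco}).
\begin{itemize}
\item In Theorem~\ref{thm:1}, $S\le\frac1n\sum_i\ip{g_i}x=\Delta-\lambda\|x\|^2\le\Delta$, and $4\eta\bar L\le1$.
\item In Theorem~\ref{thm:2}, the argument above is applied to $n+1$ components of average smoothness $\bar L+\lambda$. The first $n$ contribute at most $\frac1{n+1}\sum_{i\le n}\ip{g_i}x=\Delta$ to $S$, and the last contributes $\lambda\|x\|^2\le\Delta$. So $S\le2\Delta$, and $4\eta(\bar L+\lambda)\le\frac12$.
\item In Theorem~\ref{thm:3}, smoothness gives $S\le\bar L\|x\|^2\le(\bar L/\lambda)\Delta$, and $4\eta\bar L\le\lambda/\bar L$.
\end{itemize}
Iterating proves the first half of \eqref{eq:rate}. In all three cases $F$ is $(\bar L+\lambda)$-smooth, so $F(w^{(t)})-F(w^*)\le(1+\bar L/\lambda)C_t$. This proves the second half. \qed

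\subsection{Proof of Theorem \ref{thm:4}}

Subtract a constant from $F$ so that $F(w^*)=0$. Set $w^{(-1)}=w^{(0)}$, which makes the formula for $y^{(t)}$ valid at $t=0$. Define
\[
u_t=(1-\theta)w^{(t-1)}+\theta w^*\quad(t\ge0),
\qquad\quad
D_t=G_t(u_t)\quad(t\ge1).
\]
Note that $D_t$ is determined before round $t$ begins. We show that it contracts in expectation.

\paragraph{The outer step.}
Fix $t\ge0$ and let $x=w^{(t)}-w^*$. The momentum rule can be rewritten as a convex combination:
\[
y^{(t)}-u_{t+1}=\frac\theta{1+\theta}\,(\theta x)+\frac1{1+\theta}\,(w^{(t)}-u_t).
\]
Recall that $\kappa=\mu(1-\theta^2)$ and $\lambda=\mu\theta^2$. Convexity of $\|\cdot\|^2$ and strong convexity of $F$ give, respectively,
\begin{align*}
\tfrac\kappa2\|y^{(t)}-u_{t+1}\|^2&\le(1-\theta)\Bigl[\tfrac\mu2\|w^{(t)}-u_t\|^2+\tfrac{\lambda\theta}2\|x\|^2\Bigr],\\
F(u_{t+1})&\le(1-\theta)\Bigl[F(w^{(t)})-\tfrac{\lambda\theta}2\|x\|^2\Bigr].
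\end{align*}
Their sum is
\begin{equation}\label{eq:mom}
D_{t+1}\le(1-\theta)\Bigl[F(w^{(t)})+\tfrac\mu2\|w^{(t)}-u_t\|^2\Bigr].
\end{equation}
At $t=0$ the bracket equals $F(w^{(0)})+\frac\lambda2\|x\|^2\le2\epsilon_0$, so $D_1\le2\epsilon_1$.

For $t\ge1$, let $p$ minimize $G_t$ and let $M=G_t(p)$, so that $0\le M\le D_t$. Since $F\le G_t$, we have $F(w^{(t)})\le M+e_t$. Since $G_t$ is $\mu$-strongly convex, the triangle inequality through $p$ gives
\[
\sqrt{\mu/2}\;\|w^{(t)}-u_t\|\le\sqrt{e_t}+\sqrt{D_t-M}.
\]
Substituting these two bounds into \eqref{eq:mom},
\begin{equation}\label{eq:outer}
D_{t+1}\le(1-\theta)\bigl(D_t+2\sqrt{e_tD_t}+2e_t\bigr).
\end{equation}

\paragraph{The inner run.}
If $\kappa=\bar L/\sqrt n$, then $\eta=1/(4\mu n)\le\mu/(4\bar L^2)$, so Theorem~\ref{thm:3} applies to $G_t$. If the components are convex and $\kappa=\bar L/n$, then $\eta\le1/(4\bar L)$, so Theorem~\ref{thm:1} applies. In both cases $\bar L/\mu\le\bar L/\kappa\le n$.

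Let $R=\|y^{(t-1)}-p\|$. Because $F\ge0$,
\[
\tfrac\kappa2R^2\le M\le D_t .
\]
Each initial vector $\alpha_i$ is within $L_iR$ of its optimal value $-\nabla\psi_i(p)$. Averaging, the initial primal point is within $\bar LR/\mu$ of $p$. Using $nq_i\ge L_i/(2\bar L)$ again, the inner potential starts at
\[
C_0\le\frac{\bar L^2R^2}{2\mu}+2\eta\bar L^2R^2\le\frac{\bar L^2R^2}\mu\le2n^2D_t .
\]
Write $\E_t$ for expectation given the first $t-1$ rounds. By \eqref{eq:rate} and the choice of $m$,
\begin{equation}\label{eq:inner}
\E_t[e_t]\le(1+n)\,e^{-m/(4n)}\cdot2n^2D_t\le\gamma^2D_t .
\end{equation}

\paragraph{Conclusion.}
Insert \eqref{eq:inner} into \eqref{eq:outer}, using Jensen's inequality for the square root and $2\gamma\le0.1\,\theta$:
\[
\E_t[D_{t+1}]\le(1-\theta)(1+2\gamma+2\gamma^2)D_t\le\frac{1-\theta}{1-0.1\,\theta}\,D_t\le(1-0.9\,\theta)D_t .
\]
Hence $\E[D_t]\le2\epsilon_t$. Together with \eqref{eq:inner} and $F(w^{(t)})\le D_t+e_t$, this proves \eqref{eq:acc}.

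Finally, let $T$ be the least positive integer with $0.9\,\theta T\ge\log(6\epsilon_0/(\epsilon\delta))$, let $\gamma=\min\{\theta/20,\sqrt{\delta/(4T)}\}$, and take the least admissible $m$. By Markov's inequality,
\[
\Pr[F(w^{(T)})>\epsilon]\le\frac{3\epsilon_T}\epsilon\le\frac\delta2
\qquad\text{and}\qquad
\Pr[\,e_t>\epsilon_t\text{ for some }t\le T\,]\le2\gamma^2T\le\frac\delta2 .
\]
We have $T=\tilde O(1/\theta)$, $m=\tilde O(n)$ and $1/\theta\le1+\sqrt{\kappa/\lambda}$. So the cost $T(m+n)$ is as stated, for either choice of $\kappa$. \qed

\subsection{Technical Lemma}

The co-coercivity inequality below is classical \citep[Theorem 2.1.5]{Ne04}. It is needed only for the statements about convex components, and we include the standard proof.

\begin{lemma}\label{lem:coco}
If $\phi$ is convex and $L$-smooth with $L>0$, then $g=\nabla\phi(w)-\nabla\phi(u)$ satisfies $\|g\|^2\le L\ip g{w-u}$.
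\end{lemma}
\begin{proof}
Bound $\phi(w-g/L)$ from below by convexity at $u$, and from above by smoothness at $w$. Comparing the two bounds gives $\|g\|^2/(2L)\le\phi(w)-\phi(u)-\ip{\nabla\phi(u)}{w-u}$. Add the same inequality with $u$ and $w$ exchanged.
\end{proof}

\section{Summary}

The four convergence theorems for dual-free SDCA follow from two one-step estimates. For a step of SDCA, completing a square reduces all three step-size rules to the condition $4\eta\bar LS\le\Delta$. For a round of acceleration, the value $D_t$ controls the sub-optimality, the starting error of the inner run, and its own successor. The accelerated rate therefore needs no external acceleration theorem, and the inner solver only has to converge in expectation.

\end{document}
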